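\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{x}}
\newcommand{\Y}{\mathbf{y}}
\newcommand{\Z}{\mathbf{z}}
\newcommand{\C}{\mathbf{c}}
\newcommand{\fma}{\texttt{fma}}
\newcommand{\CRD}{\textsc{Chain Rule Differentiation}}
\newcommand{\VC}{\textsc{Vertex Cover}}

\title{A Short Proof of the NP-Completeness of\\ Chain Rule Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The cost of differentiating a composite function depends on how the chain
rule is evaluated. Naumann's theorem states that deciding whether a given
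number of fused multiply-add operations suffices is NP-complete for
derivatives of any order.

We give a short proof for every fixed order and rational elemental
derivatives. A single matrix-vector product encodes \VC, and the same
function serves for all orders. Hardness holds for arbitrary sequences of
fused multiply-adds on the given derivative entries. For membership in NP we
use the convention that intermediate results obey the degree bound that the
chain rule itself obeys.
\end{abstract}

\section{Introduction}

The chain rule determines the derivatives of a composite function from those
of its parts, but it does not say how to compute them cheaply. Let
$F:\R^n\to\R^m$, $\Y=F(\X)$, be built from sufficiently smooth
\emph{elemental functions} $F_1,\ldots,F_q$ as
\begin{equation}\label{eqn:sac}
\Z_0=\X,\qquad
\Z_j=F_j\bigl((\Z_i)_{i\prec j}\bigr)\quad (j=1,\ldots,q),\qquad
\Y=\Z_q ,
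\end{equation}
where $i\prec j$ means that $F_j$ takes $\Z_i$, $i<j$, as an argument
\cite{GW}. Every entry of the $p$-th derivative $F^{[p]}$ is a sum of products
of entries of elemental derivatives. Cost is measured in fused multiply-add
(\fma) operations $\alpha\cdot\beta+\gamma$, where the addend $\gamma$ may be
zero.

NP-completeness of cost minimization is due to Naumann, who treated Jacobians
in \cite{N08}, Hessians with Burela in \cite{NB}, and arbitrary order in
\cite{N21}; see also \cite{N23}. The proof in \cite{N21} starts from
\textsc{Ensemble Computation}, which Garey and Johnson showed to be hard by
turning each edge of a \VC\ instance into a three-element set
\cite[Section~3.2.2]{GJ}. The sets are padded to equal size, encoded by primes
and spread over a chain of diagonal Jacobians. An induction over $p$
identifies $F^{[p]}$, and unique factorization translates multiplications back
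into unions.\footnote{This last step considers multiplications only. On
numerical data additions can matter: $2\cdot3\cdot5=5\cdot5+5$ takes a single
\fma. The proof given here accounts for additions.}
More recently, Bentert et al.\ \cite{BCDMS} reduced \VC\ to Jacobian
accumulation with independent entries. Their result concerns vertex
elimination rather than general sequences of \fma.

Our proof needs none of the steps just listed, because the \fma\ itself
presents the choice that defines a vertex cover. To obtain
\[
c_u\cdot c_u+c_v\cdot c_v
\]
with one \fma, one of the two squares must have been computed before. If such
a sum is required for every edge $\{u,v\}$ of a graph, then the precomputed
squares must cover the edges. All these sums form one matrix-vector product,
so $q=2$ suffices. Taking the $c_v$ to be suitable powers of three excludes
numerical shortcuts.

The idea of exploiting equal entries in elemental derivatives is Naumann's
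\cite{N08}. A budget of one operation per edge plus one per cover vertex is
used in \cite{GJ}, and vertices are encoded by powers of a fixed base in the
work of Downey, Leong and Sethi on addition chains \cite{DLS}.

\section{Complexity Analysis}\label{sec:main}

We first fix the encoding and the admissible computations, which \cite{N21}
leaves implicit. The order $p\geq1$ is arbitrary but fixed. All entries of the
elemental derivatives of orders $1,\ldots,p$ at the point of interest are
listed as rational numbers in binary. We call them the \emph{data}.
A \emph{program} is a sequence of \fma\ operations
\[
r_i=\alpha_i\cdot\beta_i+\gamma_i,\qquad i=1,2,\ldots,
\]
in which every operand is zero, a datum or an earlier \emph{result} $r_j$. It
\emph{computes} $F^{[p]}$ if every entry of $F^{[p]}$ is zero, a datum or a
result.

Zero and the data have \emph{degree} one, and $r_i$ has degree
$\max(\deg\alpha_i+\deg\beta_i,\deg\gamma_i)$. No term of the $p$-th-order
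chain rule has more than $pq$ factors. Hence, however its terms are
rebracketed, reordered, factored or shared, all results have degree at most
$pq$. We admit every program that obeys this bound. The bound is used only for
membership in NP.

\begin{definition}[\CRD]\leavevmode
\begin{itemize}
\item[] \emph{INSTANCE:} A function of the form (\ref{eqn:sac}), specified by
the relation $\prec$ and its data, and a positive integer $K$.
\item[] \emph{QUESTION:} Is $F^{[p]}$ computed by some program of degree at
most $pq$ with at most $K$ \fma?
\end{itemize}
\end{definition}

\begin{definition}[\VC]\leavevmode
\begin{itemize}
\item[] \emph{INSTANCE:} A simple graph with vertices $1,\ldots,N$ and edge
set $E\neq\emptyset$, and a positive integer $k$.
\item[] \emph{QUESTION:} Is there a set of at most $k$ vertices that meets
every edge?
\end{itemize}
\end{definition}

\begin{lemma}[Karp \cite{Karp}]
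\VC\ is NP-complete.
\end{lemma}

\begin{theorem}\label{thm:main}
For every fixed $p\geq1$, \CRD\ is NP-complete. It is NP-hard already for
$q=2$, $n=1$ and nonnegative integer data, with or without the degree bound.
\end{theorem}

\begin{proof}
Given an instance of \VC, put $c_v=3^{2N+v}$ and $\C=(c_1,\ldots,c_N)^T$.
Define $A\in\R^{|E|\times N}$ by $A_{e,v}=c_v$ if $v\in e$ and $A_{e,v}=0$
otherwise. Let
\[
F_1(x)=\exp(x)\,\C,\qquad F_2(\Z)=A\Z,\qquad K=|E|+k ,
\]
and differentiate $F=F_2\circ F_1$ at $x=0$. The nonzero data are
$c_1,\ldots,c_N$, and the instance can be written down in polynomial time.
Since $F(x)=\exp(x)A\C$, we have $F^{[p]}=A\C$ for every $p$. Its entries are
\[
y_{uv}=c_u^2+c_v^2,\qquad \{u,v\}\in E .
\]

\emph{A cover yields a program.} Compute $c_u\cdot c_u$ for each of the at
most $k$ vertices $u$ in the cover. Each $y_{uv}$ then takes one further \fma.
This program has degree two and uses at most $K$ \fma.

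\emph{A program yields a cover.} Take a program of any degree that computes
$F^{[p]}$ with at most $K$ \fma. Delete every operation whose result is already
available as an operand. Then no product $\alpha_i\beta_i$ vanishes, so every
result is at least $c_1^2$. The $y_{uv}$ are positive and even, so they are
not data, and their ternary expansions are distinct. They thus account for
$|E|$ results, and at most $k$ results are odd.

The intervals $I_v=(c_v^2/2,\,2c_v^2)$ are pairwise disjoint as
$c_{v+1}^2=9c_v^2$, and they lie above all data as $c_1^2/2>c_N$. Therefore
\[
U=\{v: I_v\text{ contains an odd result}\}
\]
has at most $k$ elements. Consider an edge $\{u,v\}$ with $u<v$ and the
operation
\[
\alpha\cdot\beta+\gamma=c_u^2+c_v^2 .
\]
If $\alpha$ or $\beta$ were a result, then
$\alpha\beta\geq c_1^3=27c_N^2$ would be too large. So both are data,
$\alpha\beta$ is a power of three, and $\gamma$ is odd. As
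$\alpha\beta<2c_v^2$, there are two possibilities:
\[
\alpha\beta=c_v^2\ \text{ and }\ \gamma=c_u^2\in I_u,
\qquad\text{or}\qquad
\alpha\beta\leq c_v^2/3\ \text{ and }\ \gamma\in I_v .
\]
In both cases $\gamma$ exceeds all data and is therefore an odd result. Hence
$u\in U$ or $v\in U$, and $U$ is a cover. This proves NP-hardness.

\emph{Membership in NP.} Consider an arbitrary instance. Let $D$ be the
product of the denominators of the data, and let $M\geq1$ bound their absolute
values. By induction on $i$, a result $r_i$ of degree $d$ satisfies
$D^dr_i\in\mathbb{Z}$ and $|r_i|\leq(2^iM)^d$. So programs of polynomial
length and degree at most $pq$ can be run exactly in polynomial time.

The forward mode of algorithmic differentiation \cite{GW} is such a program.
Indeed, for $s\leq p$ the chain rule expresses each entry of the $s$-th
derivative of $\Z_j$ as a sum of polynomially many terms. Each term is a datum
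times derivatives of arguments of $F_j$ whose orders add up to $s$.
Derivatives of $\Z_0$ are zero or one and need no multiplication; at most one
term reduces to a lone datum, and it serves as the first addend. By induction
on $j$, the degree of the sum is at most $1+s(j-1)\leq sj\leq pq$.

Run the forward mode to obtain $F^{[p]}$, and accept if it uses at most $K$
\fma. Otherwise $K$ is polynomially bounded. Guess a program with at most $K$
\fma, check its degree, run it and compare with $F^{[p]}$.
\end{proof}

As an example, take $N=4$ and $E=\{\{1,2\},\{1,3\},\{2,3\},\{3,4\}\}$, a
triangle with a pendant edge. Then $c_v=3^{8+v}$ and
\[
F^{[p]}=
\begin{pmatrix}
c_1&c_2&&\\
c_1&&c_3&\\
&c_2&c_3&\\
&&c_3&c_4
\end{pmatrix}
\cdot
\begin{pmatrix}c_1\\c_2\\c_3\\c_4\end{pmatrix}.
\]
Row-by-row evaluation takes eight \fma. The cover $\{1,3\}$ gives a program
with six:
\begin{align*}
r_1&=c_1\cdot c_1, & y_{12}&=c_2\cdot c_2+r_1, & y_{13}&=c_3\cdot c_3+r_1,\\
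r_2&=c_3\cdot c_3, & y_{23}&=c_2\cdot c_2+r_2, & y_{34}&=c_4\cdot c_4+r_2 .
\end{align*}
Five are not enough, because no single vertex covers the triangle.

The reduction remains valid if the $c_v$ are read as indeterminates and
programs must be correct for all their values. The program built from a cover
has this property, and every program with this property works for
$c_v=3^{2N+v}$.

For nonnegative integer data, which include the hard instances above, the
problem is in NP even without the degree bound. After the deletions made in
the proof no result is smaller than its operands, so all results exceeding the
largest entry of $F^{[p]}$ can be deleted too. For general rational data and
unbounded degree we claim only NP-hardness. Checking a program then involves
equality tests on numbers of exponential length; see \cite{ABKM}.

\section{Tangents and Adjoints}

A tangent of order $p$ is the contraction of $F^{[p]}$ with $p$ vectors in
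$\R^n$. An adjoint of order $p$ is its contraction with one vector in $\R^m$
and $p-1$ vectors in $\R^n$. The entries of these \emph{seed} vectors count as
data. Seeds consisting of ones, as used in \cite{N21}, make the operand $1$
available and thereby permit plain additions. The instances of
Section~\ref{sec:main} are not designed for this. We handle it by a separate
reduction, on which Theorem~\ref{thm:main} does not depend. It uses the
triples of Garey and Johnson \cite{GJ}, with data so close to one that every
addition overshoots.

\begin{proposition}
For every fixed $p\geq1$ and rational data, it is NP-hard to decide whether
some program computes a given tangent of order $p$ with at most $K$ \fma. The
same holds for adjoints.
\end{proposition}

\begin{proof}
Given an instance of \VC, let $\pi_0<\cdots<\pi_N$ be the first $N+1$ primes
greater than three. They can be found in polynomial time. Put
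$d_i=\pi_i/(\pi_i-1)\in(1,5/4]$. Distinct monomials in the $d_i$ have distinct
values: if $i$ is the largest index at which their exponents differ, then
their quotient contains $\pi_i$ to a nonzero power.

Let $F:\R^{|E|}\to\R^{|E|}$ be the chain of three componentwise maps given by
\[
y_{uv}=d_v\cdot\bigl(d_u\cdot(d_0\exp(x_{uv}))\bigr),
\qquad \{u,v\}\in E,\ u<v .
\]
At $\X=0$ and with all seed entries equal to one, both the tangent and the
adjoint have the entries $w_{uv}=d_0d_ud_v\leq125/64<2$. Put $K=|E|+k$.

Given a cover of size at most $k$, compute $d_0d_u$ for each of its vertices
$u$, and then each $w_{uv}$ by one multiplication.

Conversely, take a program with at most $K$ \fma\ and delete redundant
operations as before. All nonzero operands are at least one. So a result below
two has addend zero and both factors in $(1,2)$, and by induction it is a
monomial in the $d_i$. Hence each $w_{uv}$ has a factor $d_0d_u$, $d_0d_v$ or
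$d_ud_v$ among the results. The $w_{uv}$ are $|E|$ other results, so there are
at most $k$ such factors. Their larger indices form a cover.
\end{proof}

No addition contributes to any $w_{uv}$, and the $w_{uv}$ are also the nonzero
entries of $F^{[p]}$. Thus \CRD\ remains NP-hard if the constant $1$ is always
available, and if additions are charged separately or not at all.

\section{Conclusion}

The hardness of \CRD\ is present in a chain of just two elemental functions,
whatever the order of differentiation. Deciding which products to precompute
and which to fuse with an addition is already the \VC\ problem. The chain
cannot be shortened further, since for $q=1$ the derivative is part of the
data. Like Naumann's argument, ours depends on repeated entries in the
elemental derivatives. For independent entries under vertex elimination we
refer to \cite{BCDMS}.

\begin{thebibliography}{10}

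\bibitem{ABKM}
E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen, and P.~B. Miltersen.
\newblock On the complexity of numerical analysis.
\newblock {\em SIAM Journal on Computing}, 38(5):1987--2006, 2009.

\bibitem{BCDMS}
M.~Bentert, A.~Crane, P.~G. Drange, Y.~Mizutani, and B.~D. Sullivan.
\newblock Structural optimal {J}acobian accumulation and minimum edge count
are {NP}-complete under vertex elimination.
\newblock arXiv:2506.17521, 2025.

\bibitem{DLS}
P.~Downey, B.~Leong, and R.~Sethi.
\newblock Computing sequences with addition chains.
\newblock {\em SIAM Journal on Computing}, 10(3):638--646, 1981.

\bibitem{GJ}
M.~Garey and D.~Johnson.
\newblock {\em Computers and Intractability: A Guide to the Theory of
NP-Completeness}.
\newblock W. H. Freeman, 1979.

\bibitem{GW}
A.~Griewank and A.~Walther.
\newblock {\em Evaluating Derivatives: Principles and Techniques of
Algorithmic Differentiation}.
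\newblock SIAM, Philadelphia, PA, 2nd edition, 2008.

\bibitem{Karp}
R.~Karp.
\newblock Reducibility among combinatorial problems.
\newblock In R.~Miller and J.~Thatcher, editors, {\em Complexity of Computer
Computations}, pages 85--103. Plenum, 1972.

\bibitem{N08}
U.~Naumann.
\newblock Optimal {J}acobian accumulation is {NP}-complete.
\newblock {\em Mathematical Programming, Ser.~A}, 112(2):427--441, 2008.

\bibitem{N21}
U.~Naumann.
\newblock On the computational complexity of the chain rule of differential
calculus.
\newblock arXiv:2107.05355, 2021.

\bibitem{N23}
U.~Naumann.
\newblock A note on the computational complexity of chain rule
differentiation.
\newblock {\em Optimization Methods and Software}, 2023.
\newblock doi:10.1080/10556788.2023.2263809.

\bibitem{NB}
U.~Naumann and S.~Burela.
\newblock Hessian chain bracketing.
\newblock arXiv:2103.09480, 2021.

\end{thebibliography}
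\end{document}
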